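\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\J}{\mathcal J}
\newcommand{\Kst}{\mathcal K_{st}}
\newcommand{\Kr}{\mathcal K_r}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\labelenumi}{\roman{enumi})}

\begin{document}

\title{On the Safety of Derivative-free Methods for Linear Quadratic Regulator:
A Fixed Smoothing Radius Suffices Exactly up to Three Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative-free methods for the linear quadratic regulator (LQR) run policies drawn from a sphere around the current gain. Existing guarantees shrink this sphere as the initial cost grows. We ask whether one smoothing radius can serve every initial gain whose sampling ball is stabilizing, under perturbations of every size, if the stepsize is small enough. For controllable plants with $n$ states and $m$ independent inputs, the answer depends only on $mn$. If $mn\le3$, every small radius works, and the one-point and two-point methods satisfy an input-to-state stability estimate. If $mn\ge4$, then for every plant and every small radius there is an open set of such initial gains from which even the unperturbed method runs a destabilizing policy, with probability tending to one as the stepsize vanishes. Bounded perturbations also cause this failure when the method starts at the optimum. Raising the sampled costs to a power $\kappa\ge1$ moves the safety threshold exactly to $mn\le2\kappa+1$.
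\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is a standard benchmark for policy optimization. Its cost is nonconvex in the feedback gain, but in discrete time it satisfies a global Polyak--{\L}ojasiewicz (PL) inequality \cite{fazel}. The cost also diverges at the boundary of the stabilizing set. It therefore acts as a barrier, and small gradient steps preserve stability without a projection.

When the plant is unknown, the gradient can be estimated from the costs of policies sampled on a sphere, whose radius is called the smoothing radius \cite{flaxman}. Convergence and sample complexity of these methods for LQR were established in \cite{fazel,malik}, and guarantees with polylogarithmic dependence on the confidence level were recently obtained in \cite{lixie}.

A second line of work concerns errors in the update. Perturbed gradient flows and gradient descent were studied through input-to-state stability (ISS) in \cite{sontag,cjs,cjsb}. In particular, a global PL inequality makes the exact gradient flow ISS on the whole stabilizing set. Local ISS arguments were applied to zeroth-order methods for everywhere defined objectives in \cite{farzin}. The work closest to ours is that of Li, Kounatidis, Jiang and Malikopoulos \cite{source}, who proved that one-point and two-point methods for LQR reach any prescribed accuracy if the perturbation and the smoothing radius are small enough.

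In \cite{fazel,malik,lixie,source}, the radius is chosen from the smoothness constants of a sublevel set, so it tends to zero as the initial cost grows. The perturbation bound of \cite{source} does the same. The only obvious restriction, however, is that the first sampling ball should be stabilizing. If the ball later approaches instability, the sampled costs become large and ought to push it back. \emph{Does the LQR cost remain a barrier when it is seen only through a sphere of fixed radius?} To our knowledge, this question has not been considered.

We answer it for every controllable plant with $n$ states and $m$ independent inputs. Our contributions are as follows.
a) If $mn\le3$, the answer is yes. Any small radius serves all initial gains with a stabilizing sampling ball and all perturbation levels, and the iterates obey an ISS estimate (Theorems \ref{thm:safe} and \ref{thm:iss}).
b) If $mn\ge4$, the answer is no for every plant, even without perturbations and with vanishing stepsize. If $n\ge4$, it does not help to make the radius any fixed fraction of the initial distance to instability (Theorem \ref{thm:fail}).
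c) If the sampled costs are raised to a power $\kappa\ge1$, the method is safe exactly when $mn\le2\kappa+1$. This restores safety in every dimension with no additional queries.

The failure in b) differs from the boundary collisions found in \cite{liu}, which concern exact gradients and a singular initial covariance. Here the covariance is the identity and the exact flow is safe. Safe black-box optimization with logarithmic barriers is studied in \cite{usmanova}, but it uses measurements of the constraints, which are unavailable here.

Section II states the problem. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

\textbf{Notation:}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\rho(\cdot)$ for the spectral radius, and $\adj$ for the adjugate. We set $d=mn$. The random matrices $D$ and $U$ are uniform on the unit sphere and the unit ball of $\mathbb R^{m\times n}$, and $D_1$ is one entry of $D$. The letters $c$ and $C$ denote positive constants that may change from line to line.

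\section{PROBLEM FORMULATION}

This section recalls the LQR problem and the perturbed method, and defines safety.

\subsection{LQR Formulation}

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and a random initial state $x_0$. For the policy $u_t=-Kx_t$, put $F_K=A-BK$ and
\[
\J(K;x_0)=\sum_{t\ge0}x_t^\top(Q+K^\top RK)x_t,\qquad \J(K)=\E[\J(K;x_0)].
\]
The following assumptions hold throughout.

\begin{assumption}
$(A,B)$ is controllable, $B$ has full column rank, and $Q,R\succ0$.
\end{assumption}

\begin{assumption}
$\E[x_0x_0^\top]=I_n$, and $\|x_0\|^2\le C_m$ almost surely.
\end{assumption}

Let $\Kst=\{K:\rho(F_K)<1\}$. On this set $\J(K;x)=x^\top P_Kx$, where $P_K\succ0$ is smooth in $K$. Let $K^*$ be the optimal gain and $\J^*=\J(K^*)$. We have
\begin{equation}\label{eq:basic}
\J(K)\ge\frac{\lambda_{\min}(Q)}{1-\rho(F_K)^2},\qquad
\|\nabla\J(K)\|^2\ge c\,(\J(K)-\J^*),\qquad K\in\Kst .
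\end{equation}
The first bound follows from $\|F_K^t\|\ge\rho(F_K)^t$. The second is the PL inequality of \cite{fazel}.

\subsection{Perturbed Derivative-free Methods}

Fix a radius $r>0$, a stepsize $\eta>0$ and a power $\kappa\ge1$. At iteration $s$, draw fresh independent samples $x_0$ and $D_s$, and form one of the estimates
\[
G_s=\frac dr\,\J(K_s+rD_s;x_0)^\kappa D_s,\qquad
G_s=\frac d{2r}\big[\J(K_s+rD_s;x_0)^\kappa-\J(K_s-rD_s;x_0)^\kappa\big]D_s .
\]
The update is
\begin{equation}\label{alg}
K_{s+1}=K_s-\eta G_s+\eta E_s,\qquad \|E_s\|\le\delta ,
\end{equation}
where $E_s$ may depend on all samples drawn so far. For $\kappa=1$, this is Algorithm 1 of \cite{source}. All our results hold for both estimates.

Let $\beta(K)$ be the distance from $K$ to the complement of $\Kst$. We call $K$ \emph{feasible} if it belongs to
\[
\Kr=\{K:\beta(K)>r\},
\]
that is, if the closed ball of radius $r$ around it is stabilizing. Let $\tau$ be the first iteration at which a queried policy lies outside $\Kst$.

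\begin{definition}
Method (\ref{alg}) is \emph{safe from $K_0$ at level $\delta$} if there are $c,\eta_0>0$ such that
\[
\Prob(\tau>e^{c/\eta})\ge1-e^{-c/\eta}
\]
for all $\eta\le\eta_0$ and all perturbations bounded by $\delta$. It \emph{destabilizes from $K_0$} under a given perturbation rule if there is $T<\infty$ such that $\Prob(\tau\le T/\eta)\to1$ as $\eta\to0$.
\end{definition}

\begin{remark}
The constants $c$ and $\eta_0$ may depend on $K_0$, $\delta$ and $r$. Exact gradient descent also needs a stepsize adapted to $K_0$ and $\delta$. Our question is whether the radius must be adapted as well.
\end{remark}

Define $f(K)=\E[\J(K;x_0)^\kappa]$ on $\Kst$, and $f=\infty$ elsewhere. Since $P_K\succeq P_{K^*}$, the gain $K^*$ minimizes $f$ for every $\kappa$. On $\Kst$, the function $f$ is smooth, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\J(K)^\kappa\le f(K),\qquad \J(K;x_0)^\kappa\le C_m^\kappa f(K).
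\end{equation}
By (\ref{eq:basic}), $f$ is continuous as a map into $(0,\infty]$. For $K\in\Kr$, let $f_r(K)=\E[f(K+rU)]$. The divergence theorem yields \cite{flaxman}
\begin{equation}\label{eq:mean}
\nabla f_r(K)=\frac dr\,\E[f(K+rD)D]=\E[G_s\mid K_s=K].
\end{equation}

\section{MAIN RESULTS}

After some supporting lemmas, we prove safety for $d\le2\kappa+1$, convergence for $d\le3$, and failure for $d>2\kappa+1$.

\subsection{Supporting Lemmas}

If $\beta(\bar K)=r$, let $\mathcal N(\bar K)$ be the set of unit matrices $V$ with $\bar K+rV\notin\Kst$, and let $\mathcal H(\bar K)$ be its convex hull. Both sets are nonempty and compact. We call $r$ \emph{regular} if $0\notin\mathcal H(\bar K)$ whenever $\beta(\bar K)=r$.

\begin{lemma}\label{lem:geom}
The set $\Kr$ is bounded for every $r>0$, and all but finitely many $r>0$ are regular.
\end{lemma}

\emph{Proof:}
Let $K\in\Kr$ and $F=F_K$. The polynomial $Z\mapsto\Tr\big((F-rBZ)^{i+1}\big)$ is bounded by $n$ on the unit ball. Its linear part is $-(i+1)r\Tr(F^iBZ)$, so $F^iB$ is bounded on $\Kr$ for $0\le i\le n$. Suppose that, for some $j<n$, the matrices $F^iA^jB$ are bounded for $i\le n-j$. We have
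\[
BKA^jB=A^{j+1}B-FA^jB,\qquad F^iA^{j+1}B=F^{i+1}A^jB+(F^iB)(KA^jB).
\]
The first identity bounds $KA^jB$, and the second gives the hypothesis for $j+1$. Thus $K[B,\dots,A^{n-1}B]$ is bounded, and so is $K$.

For $V\in\mathcal N(\bar K)$, the function $\beta$ has gradient $-V$ on the open segment from $\bar K$ to $\bar K+rV$. Hence $-\mathcal H(\bar K)$ lies in the Clarke subdifferential of $\beta$ at $\bar K$, and every nonregular $r$ is a Clarke critical value of $\beta$. The function $\beta$ is Lipschitz and semialgebraic, and such a function has finitely many Clarke critical values \cite{bdls}.
$\hfill\square$

A \emph{$\delta'$-trajectory} is a locally Lipschitz curve $K(t)$ in $\Kr$, on a finite or infinite interval, such that $\|\dot K+\nabla f_r(K)\|\le\delta'$ almost everywhere. The next lemma is a version of the usual comparison of stochastic approximations with differential inclusions \cite{bhs}.

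\begin{lemma}\label{lem:avg}
Let $\delta'>\delta$, and suppose that all $\delta'$-trajectories from $K_0$ lie in one compact set $\mathcal C\subset\Kr$. For every $\epsilon>0$ there are $c,\eta_0>0$ with the following property. If $\eta\le\eta_0$, then with probability at least $1-e^{-c/\eta}$ we have $\tau>e^{c/\eta}$, and some $\delta'$-trajectory from $K_0$ satisfies $\|K_s-K(\eta s)\|\le\epsilon$ for all $s\le e^{c/\eta}$.
\end{lemma}

\emph{Proof:}
By (\ref{eq:jensen}), $G_s$ is bounded while $K_s$ lies in a compact neighborhood $\mathcal C'\subset\Kr$ of $\mathcal C$. Divide the iterations into blocks of length $\lceil t_0/\eta\rceil$, where $\eta\le t_0$. For small $t_0$, every block that starts in $\mathcal C$ stays in a ball inside $\mathcal C'$, of diameter at most $\epsilon$, on which $\nabla f_r$ varies by at most $(\delta'-\delta)/2$.

By (\ref{eq:mean}) and Azuma's inequality, the average of $G_s-\nabla f_r(K_s)$ over such a block has norm at most $(\delta'-\delta)/2$, except with probability $2de^{-c'/\eta}$ for some $c'>0$. When this bound holds, the segment joining the endpoints of the block, traversed at constant speed in time $\eta\lceil t_0/\eta\rceil$, is a $\delta'$-trajectory. By induction, the next block also starts in $\mathcal C$. A union bound over the blocks gives the claim with $c=c'/3$.
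$\hfill\square$

We also need a frequency-domain form of the cost. Put
\[
\Pi(\xi)=(1+\xi)I-(1-\xi)F_K,\qquad b(\xi)=\det\Pi(\xi)=\sum_{j=0}^nb_j\xi^j .
\]
Then $b(1)=2^n$, and $K\in\Kst$ exactly when $b$ is a Hurwitz polynomial of degree $n$. For $n\le3$, this means that all $b_j$ are positive and, if $n=3$, that $H:=b_1b_2-b_0b_3$ is positive. We call these quantities the \emph{Hurwitz factors}.

\begin{lemma}\label{lem:freq}
Define $N(y)=\sum_{j<n}N_jy^j$ by $N(\omega^2)=\|(Q+K^\top RK)^{1/2}\adj\Pi(i\omega)\,x\|^2$. For $K\in\Kst$,
\begin{equation}\label{eq:freq}
\J(K;x)=\frac1\pi\int_{\mathbb R}\frac{N(\omega^2)}{|b(i\omega)|^2}\,d\omega .
\end{equation}
For $n=1,2,3$, respectively, the right-hand side equals
\begin{equation}\label{eq:table}
\frac{N_0}{b_0b_1},\qquad \frac{N_0}{b_0b_1}+\frac{N_1}{b_1b_2},\qquad
\frac1H\Big(\frac{N_0b_2}{b_0}+N_1+\frac{N_2b_1}{b_3}\Big).
\end{equation}
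\end{lemma}

\emph{Proof:}
Apply Parseval's identity and substitute $z=(1+i\omega)/(1-i\omega)$, for which $\Pi(i\omega)=(1-i\omega)(zI-F_K)$. The values (\ref{eq:table}) are the classical tabulated integrals \cite{ngk}.
$\hfill\square$

\subsection{Safety Analysis}

The threshold comes from an integral over the sampling sphere. Near a point where the sphere touches the stability boundary, the cost grows at least like the inverse square of the distance along the sphere.

\begin{lemma}\label{lem:barrier}
Let $d\le2\kappa+1$, let $r$ be regular, and let $\beta(\bar K)=r$.
\begin{enumerate}
\item $\|\nabla f_r(K)\|\to\infty$ as $K\to\bar K$ within $\Kr$.
\item For any $\delta'$, no $\delta'$-trajectory converges to $\bar K$ in finite time.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Write $\mathcal N=\mathcal N(\bar K)$ and $\mathcal H=\mathcal H(\bar K)$, and fix $V_0\in\mathcal N$. At the gain $\bar K+rV_0$, the closed-loop eigenvalues of modulus one form a nonempty group separated from the other eigenvalues. The product of this group extends to a smooth real function $\varpi$ of the gain. At $\bar K+rV$, for unit $V$ near $V_0$, we have $\varpi^2\le\rho^2\le1$, with equality at $V_0$. Thus $V_0$ is a local maximum of $\varpi^2$ on the sphere, and
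\[
1-\rho^2\le1-\varpi^2\le C\|V-V_0\|^2 .
\]
By (\ref{eq:basic}) and (\ref{eq:jensen}), $f(\bar K+rV)\ge c\|V-V_0\|^{-2\kappa}$. The sphere has dimension $d-1\le2\kappa$, so $\E f(\bar K+rD)=\infty$. Fatou's lemma now gives
\[
M(K):=\frac dr\,\E f(K+rD)\to\infty\quad\text{as }K\to\bar K .
\]
On the other hand, $f(K+rV)$ stays bounded for $V$ outside any fixed neighborhood of $\mathcal N$. By (\ref{eq:mean}), the distance from $\nabla f_r(K)/M(K)$ to $\mathcal H$ tends to zero. Since $0\notin\mathcal H$, part i) follows.

Suppose that a $\delta'$-trajectory satisfies $K(t)\to\bar K$ as $t\uparrow t_1$. The distance from $-\dot K/M(K)$ to $\mathcal H$ also tends to zero. Some linear functional is bounded below by a positive constant on $\mathcal H$, so $\mu(t):=\int_t^{t_1}M(K(t'))\,dt'$ is finite. It is positive and tends to zero. As $\mathcal H$ is convex, integration gives
\begin{equation}\label{eq:cone}
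K(t)-\bar K=\mu(t)\big(X(t)+o(1)\big),\qquad X(t)\in\mathcal H .
\end{equation}
For $V\in\mathcal N$, feasibility of $K(t)$ implies $\|K(t)-\bar K-rV\|>r$, that is,
\[
\langle K(t)-\bar K,V\rangle<\|K(t)-\bar K\|^2/(2r).
\]
By convexity this holds for $V=X(t)$. With (\ref{eq:cone}), we obtain $\|X(t)\|^2\le o(1)+O(\mu(t))$, which contradicts $0\notin\mathcal H$.
$\hfill\square$

\begin{theorem}\label{thm:safe}
Let $mn\le2\kappa+1$. For all but finitely many $r>0$, method (\ref{alg}) is safe from every $K_0\in\Kr$ at every level $\delta\ge0$.
\end{theorem}

\emph{Proof:}
Let $r$ be regular and $\delta'=\delta+r$. We verify the hypothesis of Lemma \ref{lem:avg}. By Lemmas \ref{lem:geom} and \ref{lem:barrier} i), there is a compact set $\mathcal C_0\subset\Kr$ containing $K_0$ outside which $\|\nabla f_r\|\ge2\delta'+2$. Outside $\mathcal C_0$, a $\delta'$-trajectory satisfies
\[
\frac{d}{dt}f_r\le-\frac12\|\nabla f_r\|^2\le-\max\Big\{2,\ \frac29\|\dot K\|^2\Big\}.
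\]
Every excursion from $\mathcal C_0$ starts with $f_r\le\max_{\mathcal C_0}f_r$, and $f_r\ge0$. Hence its duration and its energy $\int\|\dot K\|^2dt$ are uniformly bounded.

Suppose that the trajectories from $K_0$ lie in no common compact subset of $\Kr$. Then there are initial pieces of excursions at whose endpoints $\beta\to r$. Extend them as constants to a common bounded interval. The energy bound makes them equicontinuous, so a subsequence converges uniformly. The limit starts in $\mathcal C_0$ and reaches $\{\beta=r\}$. Until it first does so, it is a $\delta'$-trajectory, because the inequality
\[
\Big\|K(t_2)-K(t_1)+\int_{t_1}^{t_2}\nabla f_r(K(t))\,dt\Big\|\le\delta'(t_2-t_1)
\]
passes to the limit. This contradicts Lemma \ref{lem:barrier} ii).
$\hfill\square$

\begin{remark}\label{rem:convex}
If $m=1$ and $n\le2$, there is no exceptional radius. In this case $\Kst$ is convex, and each $V\in\mathcal N(\bar K)$ is the normal of a supporting hyperplane at $\bar K+rV$. Any $K_0\in\Kr$ then satisfies $\langle K_0-\bar K,V\rangle<0$, so $r$ is regular.
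\end{remark}

\subsection{Convergence Analysis}

In this subsection $\kappa=1$ and $mn\le3$. Since $m\le n$, we have $m=1$. To pass from safety to convergence, we must exclude stationary points created by smoothing near the stability boundary.

\begin{lemma}\label{lem:pl}
There are $r_1,\lambda,C>0$, depending only on $(A,B,Q,R)$, such that for all $r\le r_1$ and $K\in\Kr$,
\begin{equation}\label{eq:pl}
\|\nabla f_r(K)\|^2\ge2\lambda(f_r(K)-\J^*)-Cr^2,\qquad
\J(K)-\J^*\le C\big(f_r(K)-\J^*+r^2\big).
\end{equation}
\end{lemma}

\emph{Proof:}
By pole placement, $K\mapsto(b_0,\dots,b_n)$ is an affine bijection onto the hyperplane $\sum b_j=2^n$. In particular, $\Kst$ is bounded. We describe directions in these coordinates. Summing over a basis of initial states, we see that (\ref{eq:freq}) and (\ref{eq:table}) hold for $\J(K)$ with
\[
N(\omega^2)=(1+\omega^2)^{n-1}\|(Q+K^\top RK)^{1/2}\adj(zI-F_K)\|^2 .
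\]
The matrix $F_K$ is cyclic, so this adjugate never vanishes. Therefore, on the closure of $\Kst$,
\begin{equation}\label{eq:N}
c(1+y)^{n-1}\le N(y)\le C(1+y)^{n-1},\qquad y\ge0 .
\end{equation}

We claim that each $\bar K\in\partial\Kst$ has a fixed direction $V$ with $\partial_V\J/\J\to-\infty$ as $K\to\bar K$ in $\Kst$. Let $\bar b$ be the coordinates of $\bar K$.

Suppose first that $n\le2$, or that $n=3$ and $\bar b_2>0$. For $n=3$, rewrite (\ref{eq:table}) as
\[
\J=\frac{b_2N(b_0/b_2)}{b_0H}+\frac{N_2}{b_2b_3}.
\]
In all these cases, each term of $\J$ is a smooth function, positive at $\bar K$, divided by a product of Hurwitz factors. Take $V=(1,\dots,1)$ if $n\le2$, and $V=(1,L,0,1)$ with large $L$ if $n=3$. Every factor that vanishes at $\bar b$ then has a positive derivative along $V$ at $\bar b$. The factors are homogeneous, so this remains true after we subtract a multiple of $\bar b$ to make $V$ tangent to the hyperplane. The logarithmic derivative of each singular term tends to $-\infty$, and the other terms are smooth. This proves the claim in these cases.

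The case $n=3$, $\bar b_1>0$ follows from the symmetry $b_j\leftrightarrow b_{3-j}$, $N_j\leftrightarrow N_{2-j}$. If $\bar b_1=\bar b_2=0$, then $H\ge0$ forces $\bar b=(0,0,0,8)$ up to this symmetry. Take $V=(0,1,0,-1)$ and write
\[
\J=\frac{b_2}{b_0H}\Big[N_0+\frac{b_0}{b_2}\Big(N_1+N_2\frac{b_1}{b_3}\Big)\Big].
\]
The ratio $b_0/b_2$ is constant along $V$, and $0<b_0/b_2<b_1/b_3\to0$. The bracket thus has a bounded logarithmic derivative, while $\partial_VH/H=(b_2+b_0)/H\ge1/b_1\to\infty$. The claim follows.

By compactness, there is $\varrho>0$ with the following property. For each $K\in\Kst$ with $\beta(K)\le\varrho$, some unit direction $V$ satisfies $\partial_V\J\le-\J\le-2\J^*$ at all stabilizing gains within distance $\varrho$ of $K$. If also $K\in\Kr$, averaging gives $\|\nabla f_r(K)\|\ge f_r(K)\ge2\J^*$. This implies the first inequality in (\ref{eq:pl}) for these $K$.

Each Hurwitz factor has a constant nonzero derivative in some fixed direction. For $H$, the direction $(-1,1,1,-1)$ gives the derivative $\sum b_j=8$. Hence each factor is at least $c\beta(K)>cr$ at $K$, and it changes by at most a factor of two on a ball of radius $c'r$ around $K$, for some fixed $c'\in(0,1)$. By (\ref{eq:freq}) and (\ref{eq:N}), $\J$ is comparable to (\ref{eq:table}) with $N(y)=(1+y)^{n-1}$, whose coefficients are positive. Thus $\J\ge c\J(K)$ on that ball, and $\J(K)\le Cf_r(K)\le2C(f_r(K)-\J^*)$. This is the second inequality.

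Finally, on the compact set $\{\beta\ge\varrho\}$ and for $r\le r_1:=\varrho/2$, Taylor's theorem gives $|f_r-\J|\le Cr^2$ and $\|\nabla f_r-\nabla\J\|\le Cr$. There (\ref{eq:pl}) follows from (\ref{eq:basic}).
$\hfill\square$

\begin{theorem}\label{thm:iss}
Let $\kappa=1$ and $mn\le3$. There are $r_0,\lambda,C>0$, depending only on $(A,B,Q,R)$, with the following property. For every $r\le r_0$, $K_0\in\Kr$ and $\delta\ge0$, there are $c,\eta_0>0$ such that for $\eta\le\eta_0$, with probability at least $1-e^{-c/\eta}$, we have $\tau>e^{c/\eta}$ and
\[
\J(K_s)-\J^*\le C\Big[e^{-\lambda\eta s}\big(f_r(K_0)-\J^*\big)+\delta^2+r^2\Big],\qquad 0\le s\le e^{c/\eta}.
\]
\end{theorem}

\emph{Proof:}
Choose $r_0\le r_1$ below every nonregular radius, and let $\delta'=\delta+r$. By Lemma \ref{lem:pl}, a $\delta'$-trajectory satisfies
\[
\frac d{dt}f_r\le-\frac12\|\nabla f_r\|^2+\frac12\delta'^2\le-\lambda(f_r-\J^*)+C(\delta^2+r^2).
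\]
Integrating and using the second inequality in (\ref{eq:pl}) gives the estimate for $K(\eta s)$. By the proof of Theorem \ref{thm:safe}, the trajectories from $K_0$ lie in a compact set $\mathcal C\subset\Kr$. Apply Lemma \ref{lem:avg} with $\epsilon$ so small that $\J$ changes by at most $r^2$ within distance $\epsilon$ of any point of $\mathcal C$.
$\hfill\square$

\begin{remark}
For small $\epsilon$, accuracy $\epsilon$ is reached when $r$ and $\delta$ are of order $\sqrt\epsilon$, as in \cite[Theorem 1]{source}. The new features are that the constants in these two conditions do not depend on $K_0$, and that the same radius tolerates every $\delta$.
\end{remark}

\subsection{Destabilization Analysis}

We now assume $d>2\kappa+1$ and put $k=(d-1)/2$, so that $k>\kappa$. The density of $D_1$ is proportional to $(1-D_1^2)^{k-1}$. A smooth piece of the stability boundary therefore repels a tangent sphere with only a finite mean force. The next lemma shows that a larger opposing force produces a destabilizing query. Its proof must control the rare, very large cost samples that could throw the iterate back.

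Let $W>1$, $0<\gamma<\min\{W-1,1/10\}$ and $p\ge0$, and let $\alpha$ be continuous on $[-\gamma,W+1+\gamma]$. Define a one-dimensional model cost and its mean estimate by
\[
h(\zeta)=\alpha(\zeta)\zeta^{-\kappa},\qquad \psi(\zeta)=d\,\E[h(\zeta+D_1)D_1].
\]
The function $\psi$ is continuous on $[1,W]$ by dominated convergence. For a unit matrix $\nu$, write $\zeta=\langle\nu,Z\rangle$, and let $\Omega$ be the set of $Z$ within distance $1+\gamma$ of the segment from $\nu$ to $W\nu$.

\begin{lemma}\label{lem:exit}
Suppose that $\psi+p>0$ on $[1,W]$. Then there are $\varepsilon>0$ and $\gamma'\in(0,\gamma/2]$ such that the following holds for all $\bar K$, $\nu$ and $r,\sigma>0$. Assume that a function $\ell$ on $\Omega$ satisfies
\begin{enumerate}
\item $\|\ell-\langle\nu,\cdot\rangle\|_{C^2}\le\varepsilon$;
\item $\bar K+rZ\in\Kst$ if and only if $\ell(Z)>0$;
\item $|\ell(Z)^\kappa f(\bar K+rZ)/\sigma-\alpha(\zeta)|\le\varepsilon$ whenever $\ell(Z)>0$.
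\end{enumerate}
Then every $K_0$ within $r\gamma'/2$ of $\bar K+rW\nu$ is feasible, and (\ref{alg}) with $E_s\equiv-(p\sigma/r)\nu$ destabilizes from $K_0$, uniformly over these $K_0$.
\end{lemma}

\emph{Proof:}
Write $K_s=\bar K+rZ_s$, divide the sampled values $\J(\cdot\,;x_0)^\kappa$ by $\sigma$, and rename $\eta\sigma/r^2$ as $\eta$. Then $Z_s$ follows (\ref{alg}) with radius one and perturbation $-p\nu$. Let
\[
\mathcal V=\{Z:1-\gamma'\le\zeta\le W+\gamma',\ \|Z-\zeta\nu\|\le\gamma/2\},\qquad q(Z)=\Prob(\ell(Z+D)\le0).
\]
Queries made from $\mathcal V$ lie in $\Omega$. We shall take $\varepsilon\le\gamma'/4$, which makes $K_0$ feasible.

\emph{Step 1: a tail bound.} For small $\varepsilon$, all $Z\in\mathcal V$ and $0<u\le1/5$, we claim that
\begin{equation}\label{eq:tail}
\Prob(0<\ell(Z+D)\le u)\le C\big(u^k+u\,q(Z)^{1-1/k}\big),
\end{equation}
where $C$ depends only on $d$. By i), a minimizer $V_0$ of $\ell(Z+\cdot)$ on the unit sphere is within $O(\varepsilon)$ of $-\nu$. Let $L(t)$ be the value of this function at angle $t$ along a great circle from $V_0$. Then $L'(0)=0$ and $L''(t)=\cos t+O(\varepsilon)$. Hence $t/2\le L'(t)\le2t$ for $t\le1$. Also, $L(t)>1/4$ for $1\le t\le\pi$.

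Put $\Delta=\max\{-L(0),0\}$. The event in (\ref{eq:tail}) forces $t\le1$ and $t^2\le4(u+\Delta)$, and hence $t^{d-2}\le C(u+\Delta)^{k-1}L'(t)$. Integration in polar coordinates bounds its probability by $Cu(u+\Delta)^{k-1}$. Moreover, $L(t)\le0$ for $t^2<\Delta$, so $q(Z)\ge c\Delta^k$. This proves (\ref{eq:tail}).

\emph{Step 2: the truncated drift.} Let $u$ be a fixed power of $\eta$, with exponent strictly between $1/k$ and $1/\kappa$. Then $\eta u^{-\kappa}$ and $u\eta^{-1/k}$ are positive powers of $\eta$. Let $\widetilde G_s$ be the estimate obtained by replacing with zero the value of every query with $\ell\le u$. By iii) and (\ref{eq:jensen}), $\|\widetilde G_s\|\le Cu^{-\kappa}$.

Take $u_0\le1/5$ and a continuous cutoff $\chi:\mathbb R\to[0,1]$ that is zero below $u_0/2$ and one above $u_0$. Define $\psi_0$ as $\psi$, with $h\chi$ in place of $h$. It is continuous on $[1-\gamma,W+\gamma]$, and it converges to $\psi$ uniformly on $[1,W]$ as $u_0\to0$.

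For fixed $u_0$, the function $\chi(\ell)f/\sigma$ converges uniformly on $\Omega$ to $(h\chi)(\zeta)$ as $\varepsilon\to0$. For small $\eta$, it differs from $1_{\ell>u}f/\sigma$ by at most $C\ell^{-\kappa}1_{u<\ell\le u_0}$. Summing (\ref{eq:tail}) over dyadic intervals bounds the expectation of this difference by $Cu_0^{k-\kappa}+C\Gamma(Z)$, where
\[
\Gamma(Z)=q(Z)^{1-1/k}u^{1-\kappa}\log(1/u).
\]
Set $2\vartheta=\min_{[1,W]}(\psi+p)$, $T=W/\vartheta$ and $\varsigma=\min\{\vartheta/2,\gamma/(8T)\}$. Choose first $u_0$, then $\gamma'$, and then $\varepsilon$ small enough. For all $Z\in\mathcal V$ we obtain
\begin{equation}\label{eq:drift}
\psi_0(\zeta)+p\ge\tfrac32\vartheta,\qquad
\big\|\E[\widetilde G_s\mid Z_s=Z]-\psi_0(\zeta)\nu\big\|\le\varsigma+C\Gamma(Z).
\end{equation}
The same estimate gives $\E[\|\widetilde G_s\|\mid Z_s=Z]\le C+C\Gamma(Z)$.

\emph{Step 3: negligible terms.} Let $S=\lceil T/\eta\rceil$. Call an iteration $s<S$ \emph{active} if $Z_0,\dots,Z_s\in\mathcal V$ and all queries of earlier iterations had $\ell>u$. This is decided before the samples of iteration $s$ are drawn. All sums below run over active iterations. At most one active iteration makes a destabilizing query, so
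\begin{equation}\label{eq:hazard}
\E\sum q(Z_s)\le1,\qquad \E\sum q(Z_s)^{1-1/k}\le S^{1/k},
\end{equation}
where the second bound follows from H\"older's inequality. This has three consequences as $\eta\to0$.

First, by (\ref{eq:tail}), the probability that some active query has $0<\ell\le u$ is at most $C(Su^k+uS^{1/k})=o(1)$. Second,
\[
\eta\,\E\sum\Gamma(Z_s)\le(\eta u^{-\kappa})(uS^{1/k})\log(1/u)=o(1).
\]
Third, $\eta^2\,\E\sum\|\widetilde G_s\|^2\le C\eta u^{-\kappa}\cdot\eta\,\E\sum\|\widetilde G_s\|=o(1)$. By Doob's inequality, the martingale part of the partial sums of $\eta\widetilde G_s$ tends to zero uniformly, in probability.

\emph{Step 4: crossing.} Consider the event that no active query has $\ell\le u$. On this event $G_s=\widetilde G_s$ at all active iterations. By (\ref{eq:drift}) and Step 3, up to and including the first inactive iteration,
\[
\zeta_s\le W+\gamma'/2-\vartheta\eta s+o(1),\qquad \|Z_s-\zeta_s\nu\|\le3\gamma/8+o(1),
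\]
where the errors vanish uniformly in probability. Outside an event of probability $o(1)$, the iterates therefore leave $\mathcal V$ by iteration $S$, through the face $\zeta=1-\gamma'$.

Each step has length $O(\eta u^{-\kappa})$. Hence at least $cu^\kappa/\eta$ active iterations have $\zeta_s\le1-\gamma'/2$, and at each of them $q(Z_s)\ge\Prob(D_1\le-1+\gamma'/4)>0$. By (\ref{eq:hazard}) and Markov's inequality, this has probability $o(1)$.

Thus, with probability tending to one, some active query has $\ell\le u$. By the first consequence in Step 3, it has $\ell\le0$ with probability tending to one.
$\hfill\square$

It remains to show that every plant supplies an opposing force of its own.

\begin{theorem}\label{thm:fail}
Let $mn>2\kappa+1$.
\begin{enumerate}
\item For all sufficiently small $r$, there is a nonempty open subset of $\Kr$ from every point of which (\ref{alg}) destabilizes with $E_s\equiv0$.
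\item If $n\ge4$, then for every $\Lambda\ge1$ and all sufficiently small $r$, this set can be chosen inside $\{K:\beta(K)\ge\Lambda r\}$.
\item For every $K_0\in\Kst$ there is $C$ such that, for all sufficiently small $r$, (\ref{alg}) destabilizes from $K_0$ under a perturbation bounded by $Cr^{-\kappa-1}$.
\end{enumerate}
\end{theorem}

\emph{Proof:}
Since $mn\ge4$, either $n\ge4$ or $2\le m\le n\le3$. We treat these two cases and then prove iii). All limits involving $x$ are uniform for $\|x\|^2\le C_m$, so they may be raised to the power $\kappa$ and averaged over $x_0$.

By Heymann's lemma \cite{heymann}, there are $K'$ and $g'\in\mathbb R^m$ such that $(A-BK',Bg')$ is controllable. There is thus an affine family of gains with cyclic closed-loop matrices, parametrized by their characteristic polynomials. We call it the pole placement family.

\emph{Case 1: $n\ge4$.} We construct two nearly opposite pieces of the boundary, one of which repels much more strongly than the other.

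Let $K^0$ be the gain in the pole placement family with characteristic polynomial $(z-1)^4z^{n-4}$, so that $b(\xi)=16\xi^4(1+\xi)^{n-4}$. Near $K^0$ we can factor $b=a\tilde b$ smoothly, where $a(\xi)=\xi^4+a_3\xi^3+\dots+a_0$ is close to $\xi^4$. The map $K\mapsto a$ is a submersion, since pole placement gives a smooth right inverse. By (\ref{eq:freq}),
\begin{equation}\label{eq:quartic}
\J(K;x)=\frac1\pi\int_{\mathbb R}\frac{\Theta(K,\omega;x)}{|a(i\omega)|^2}\,d\omega,\qquad
\Theta=\frac{N(\omega^2)}{|\tilde b(i\omega)|^2}.
\end{equation}
The function $\Theta$ is continuous, even in $\omega$, and $O(1+\omega^6)$. Since $F_{K^0}$ is cyclic, $\Theta(K^0,0;\cdot)$ is a nonzero positive semidefinite quadratic form.

Take a small $\omega_2>0$ and set $\omega_1=\omega_2^2$. Let $\widehat K$ be the image of $(\xi^2+\omega_1^2)(\xi^2+\omega_2^2)$ under the right inverse. Near $\widehat K$, factor smoothly
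\[
a(\xi)=(\xi^2+\phi_1\xi+y_1)(\xi^2+\phi_2\xi+y_2),\qquad \phi_j(\widehat K)=0,\quad y_j(\widehat K)=\omega_j^2 .
\]
Stability near $\widehat K$ means $\phi_1,\phi_2>0$. Put $\Delta=\omega_2^2-\omega_1^2$. From $a_3=\phi_1+\phi_2$ and $a_1=\phi_1y_2+\phi_2y_1$, the gradients at $\widehat K$ satisfy
\begin{equation}\label{eq:normals}
\Delta\,\nabla\phi_1=\nabla a_1-\omega_1^2\nabla a_3,\qquad
\Delta\,\nabla\phi_2=\omega_2^2\nabla a_3-\nabla a_1 .
\end{equation}
They are linearly independent. Let $\nu'$ and $\nu$ be the unit matrices along $\nabla\phi_1$ and $\nabla\phi_2$.

For $\phi,y>0$, the function $\frac{\phi y}{\pi}|y-\omega^2+i\phi\omega|^{-2}$ is a probability density by (\ref{eq:table}), and it concentrates at $\pm\sqrt y$ as $\phi\to0$. Split (\ref{eq:quartic}) into neighborhoods of $\pm\omega_1$, neighborhoods of $\pm\omega_2$, and a part whose integral is bounded. As $K\to\widehat K$ in $\Kst$, we get
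\begin{equation}\label{eq:walls}
\J(K;x)=\sum_{j=1}^2\frac{\Theta(\widehat K,\omega_j;x)+o(1)}{\omega_j^2\Delta^2\,\phi_j(K)} .
\end{equation}

Let $W=2\Lambda+2$ and $\gamma=1/20$. Choose $Y$ with $\langle\nu,Y\rangle=0$ and $\langle\nu',Y\rangle=2W$, and put $\bar K=\widehat K+rY$. As $r\to0$, in $C^2$ on bounded sets,
\begin{equation}\label{eq:lin}
\ell(Z):=\frac{\phi_2(\bar K+rZ)}{r\|\nabla\phi_2\|}\to\zeta,\qquad
\frac{\phi_1(\bar K+rZ)}{r\|\nabla\phi_1\|}\to2W+\langle\nu',Z\rangle .
\end{equation}
The second limit is positive on $\Omega$, which gives conditions i) and ii) of Lemma \ref{lem:exit}. By (\ref{eq:walls}), uniformly on the part of $\Omega$ where $\ell>0$,
\[
r\|\nabla\phi_1\|\omega_1^2\Delta^2\,\ell(Z)\,\J(\bar K+rZ;x)
=\frac{\zeta\,\Theta(\widehat K,\omega_1;x)}{2W+\langle\nu',Z\rangle}
+\frac{\omega_1^2\|\nabla\phi_1\|}{\omega_2^2\|\nabla\phi_2\|}\,\Theta(\widehat K,\omega_2;x)+o(1).
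\]
As $\omega_2\to0$, (\ref{eq:normals}) gives $\nu+\nu'\to0$ and $\|\nabla\phi_1\|/\|\nabla\phi_2\|\to1$. The two explicit terms then add up to $\zeta\,\Theta(K^0,0;x)/(2W-\zeta)+o(1)$. Also, $\E[\Theta(K^0,0;x_0)^\kappa]>0$.

Hence, fixing $\omega_2$ small and then taking $r$ small, condition iii) holds for a suitable $\sigma$ with $h(\zeta)=(2W-\zeta)^{-\kappa}$. This function is strictly increasing, so $\psi>0$, and Lemma \ref{lem:exit} applies with $p=0$. Both limits in (\ref{eq:lin}) are at least $W/2$ when $\|Z-W\nu\|\le W/2$. The initial gains in the lemma therefore satisfy $\beta\ge(W/2-1)r=\Lambda r$. This proves i) and ii) for $n\ge4$.

\emph{Case 2: $2\le m\le n\le3$.} We use gains of size $1/r$, near which $\Kst$ is a slab whose width is of order $r$.

Since $2m>n$, there is $v=Bg\ne0$ with $Av\in\operatorname{range}B$. Choose $K_1$ so that $F_1=A-BK_1$ satisfies $F_1v=v/2$. By pole placement on the quotient by $v$, we may make all other eigenvalues of $F_1$ zero. Take $w\ne0$ with $w^\top F_1=0$. Then $w^\top v=0$, and $B^\top w\ne0$ by controllability. Scale $w$ so that $\nu=B^\top wv^\top$ has norm one. Note that $\zeta=w^\top BZv$.

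For $W\in(1,2]$, to be chosen, put $\theta=3/(4W)$, $t=\theta/r$ and
\[
\bar K=K_1-t\,gw^\top-\frac r{2\theta}\nu,\qquad K=\bar K+rZ,\qquad Y=Z-\frac{\nu}{2\theta}.
\]
Then $zI-F_K=\Psi^{-1}-t\,vw^\top$, where $\Psi=(zI-F_1+rBY)^{-1}$. Fix $z\notin\{0,1/2\}$. A first-order expansion of $\Psi$ gives, as $r\to0$,
\[
t\,w^\top\Psi v\to-\frac{\theta\zeta-1/2}{z(z-1/2)},\qquad
\Psi vw^\top\Psi\to\frac{vw^\top}{z(z-1/2)} .
\]
The rank-one update formulas for the determinant and the inverse yield
\[
\det(zI-F_K)\to z^{n-2}\big(z^2-z/2+\theta\zeta-1/2\big),\qquad
t^{-1}\adj(zI-F_K)\to z^{n-2}vw^\top .
\]
These are polynomials of bounded degree in $(z,Z)$, so their coefficients converge. If $B^+$ is a left inverse of $B$, then
\[
K\adj(zI-F_K)=B^+\big[\det(zI-F_K)I-(zI-A)\adj(zI-F_K)\big].
\]
In the notation of Lemma \ref{lem:freq}, it follows that
\begin{align*}
b(\xi)&\to(1+\xi)^{n-2}\big[\theta\zeta+2\theta(2W-\zeta)\xi+(1+\theta\zeta)\xi^2\big],\\
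t^{-2}N(y)&\to(w^\top x)^2(1+y)^{n-2}(c_++c_-y),
\end{align*}
where $c_\pm=v^\top Qv+\|R^{1/2}B^+(\pm I-A)v\|^2>0$.

Fix $\gamma<\min\{W-1,1/10\}$. On $\Omega$, every Hurwitz factor other than $b_0$ has a positive limit. In particular, $H\to8\theta(2W-\zeta)$ if $n=3$. Thus $\ell=b_0/\theta$ satisfies conditions i) and ii) of Lemma \ref{lem:exit} for small $r$.

After multiplication by $b_0$, the expressions (\ref{eq:table}) are continuous up to $b_0=0$. For $n=3$, the common factor $1+\omega^2$ cancels in the limit of (\ref{eq:freq}). For both values of $n$ we obtain, uniformly where $\ell>0$,
\[
2r^2\ell(Z)\,\J(K;x)=\frac{(w^\top x)^2}{2W-\zeta}\Big(c_++\frac{c_-\theta\zeta}{1+\theta\zeta}\Big)+o(1).
\]
Hence condition iii) holds for small $r$, with $\sigma=(2r^2)^{-\kappa}\E|w^\top x_0|^{2\kappa}$ and
\begin{equation}\label{eq:slab}
h(\zeta)=\big(\zeta(2W-\zeta)\big)^{-\kappa}\Big(c_++\frac{c_-\theta\zeta}{1+\theta\zeta}\Big)^{\kappa}.
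\end{equation}
The first factor is symmetric about $W$ and the second is strictly increasing. Therefore $\psi(W)>0$, and this is also true for $W=1$. For $1\le\zeta\le W\le2$ we have $h(\zeta+D_1)\le C(1-D_1^2)^{-\kappa}$, which is integrable because $k>\kappa$. So $\psi$ is jointly continuous in $(\zeta,W)$, and $\psi>0$ on $[1,W]$ if $W>1$ is close enough to one. Fix such a $W$. Lemma \ref{lem:exit} with $p=0$ completes the proof of i).

\emph{Part iii).} Let $\bar K$ be the gain in the pole placement family with characteristic polynomial $(z-1)z^{n-1}$. Near $\bar K$, write the simple eigenvalue close to one as $1-\phi(K)$. Then $\phi$ is smooth, $\nabla\phi(\bar K)\ne0$, and stability means $\phi>0$. Separating this mode in $F_K^t$ shows that $\phi(K)\J(K;x)$ converges to a nonzero quadratic form in $x$ as $K\to\bar K$ in $\Kst$.

Let $\nu$ be the unit matrix along $\nabla\phi(\bar K)$, and let $\ell(Z)=\phi(\bar K+rZ)/(r\|\nabla\phi(\bar K)\|)$. For small $r$, Lemma \ref{lem:exit} applies with $W=2$, $\alpha\equiv1$, $\sigma$ a constant multiple of $r^{-\kappa}$, and any fixed $p>\max_{[1,2]}|\psi|$. Its perturbation has norm $O(r^{-\kappa-1})$.

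It remains to steer the iterate to $\bar K+2r\nu$. The open set $\Kst$ is connected, since the exact gradient flow joins each of its points to $K^*$. For a small fixed $t_0>0$, join $K_0$ to $\bar K+t_0\nu$ by a polygonal path in $\Kst$, and continue along the segment to $\bar K+2r\nu$. Let $X(t)$ traverse this path at unit speed. For small $r$, we have $f\le Cr^{-\kappa}$ within distance $3r/2$ of the path. Hence $\|\nabla f_r\|\le Cr^{-\kappa-1}$ within distance $r/2$ of it. While the iterate stays there, take
\[
E_s=\nabla f_r(K_s)+\big[X(\eta(s+1))-X(\eta s)\big]/\eta .
\]
Then $K_s-X(\eta s)$, stopped on exit, is a martingale with total variance $O(\eta)$. By Doob's inequality, the iterate arrives within $r\gamma'/2$ of $\bar K+2r\nu$ with probability tending to one. We then switch to the perturbation of Lemma \ref{lem:exit}.
$\hfill\square$

Theorems \ref{thm:safe} and \ref{thm:fail} together give the answer to our question.

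\begin{corollary}
For every plant, every $\kappa\ge1$ and all sufficiently small $r$, the following are equivalent.
\begin{enumerate}
\item $mn\le2\kappa+1$.
\item Method (\ref{alg}) is safe from every feasible gain at every level $\delta$.
\item It is safe from every feasible gain at level $\delta=0$.
\item It is safe from $K^*$ at every level $\delta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Table \ref{tab} lists the conclusions for the method of \cite{source}. There is no conflict with that paper, which chooses $r$ after $K_0$ and keeps $\delta$ small. Theorem \ref{thm:fail} shows that restrictions of both kinds are necessary when $mn\ge4$. The failure is driven by the mean update, which is why smaller steps do not prevent it.
\end{remark}

\begin{table}[t]
\centering
\caption{Behavior for $\kappa=1$, a small fixed radius $r$, and $\eta\to0$}
\label{tab}
\begin{tabular}{lll}
\toprule
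Plant & No perturbation & Bounded perturbation\\
\midrule
$mn\le3$ & safe from every feasible gain & safe for every $\delta$, with error $O(\delta^2+r^2)$\\
$mn\ge4$ & destabilizes from an open set of feasible gains & destabilizes from $K^*$ with $\delta=O(r^{-2})$\\
$n\ge4$ & destabilizes from gains with $\beta(K_0)\ge\Lambda r$ & as above\\
\bottomrule
\end{tabular}
\end{table}

\section{ILLUSTRATIVE EXAMPLES}

We give one example on each side of the threshold, with $\kappa=1$. Both are computed analytically.

\begin{example}
The plant simulated in \cite{source} has $A=\left[\begin{smallmatrix}2&3\\1&2\end{smallmatrix}\right]$ and $B=[1,-1]^\top$. For $K=[k_1,k_2]$, the Hurwitz factors are
\[
b_0=-2-4k_1+2k_2,\qquad b_1=10k_1-6k_2,\qquad b_2=6-6k_1+4k_2 .
\]
Thus $\Kst$ is a triangle with inradius $4/(\sqrt{20}+\sqrt{136}+\sqrt{52})\approx0.171$. The radii $0.1$ and $0.12$ used in those simulations are more than half the largest possible value. By Theorem \ref{thm:safe} and Remark \ref{rem:convex}, every radius below the inradius is safe from every feasible gain at every perturbation level.
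\end{example}

\begin{example}
Let $A=0$ and $B=Q=R=I_2$, so that $d=4$. Case 2 of Theorem \ref{thm:fail}, with $v=[1,0]^\top$ and $w=[0,1]^\top$, gives $c_\pm=2$ and the initial gain
\[
K_0=\begin{bmatrix}-1/2&-3/(4Wr)\\ Wr/3&0\end{bmatrix}.
\]
Both closed-loop eigenvalues have modulus $1/2$. At $W=1$, formula (\ref{eq:slab}) gives
\[
\psi(1)=-\frac{64}{\pi}\int_{-1}^1\frac{t\,dt}{(7+3t)\sqrt{1-t^2}}=\frac{64}3\Big(\frac7{\sqrt{40}}-1\Big)\approx2.28>0 .
\]
For $W$ slightly larger than one and all small $r$, the whole first sampling ball is stabilizing. The unperturbed method nevertheless destabilizes from $K_0$.
\end{example}

\section{CONCLUSION}

We determined when the LQR cost remains a barrier for derivative-free methods with a small fixed smoothing radius. For the standard estimates, this happens exactly when the gain has at most three entries, and the methods then satisfy an ISS estimate for perturbations of any size. With more entries, every plant has feasible initial gains from which the unperturbed methods destabilize. Raising the sampled costs to a power $\kappa\ge1$ restores safety exactly when $\kappa\ge(mn-1)/2$. Two questions remain open. For $\kappa>1$ we proved safety but not convergence from every feasible gain. We also did not determine the smallest perturbation that destabilizes the method from $K^*$.

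\end{document}
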